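# The score-based shrunken centroids classifier: exact optimal error for weak random signals in any stationary ergodic noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust centroid classifiers tolerate heavy tails by fixing a loss function and ignoring dependence, so in general they miss the Bayes rule. We find the best possible error and attain it without knowing the noise. There are two balanced classes with centroids $\mu\pm\theta\in\mathbb R^p$. The noise is any stationary ergodic sequence, with no moment, density, mixing or Markov condition. If $\theta\sim N(0,\alpha^2I/p)$ and the sample size $n$ is proportional to $p$, the optimal error converges to an explicit functional of a Fisher information spectrum of the noise. A single classifier attains this limit for every such noise. It also attains the Bayes error when $q\log(ep/q)=o(n)$ and $\theta$ has fixed length and $q$ individually small nonzero entries, with random signs and positions. Both results extend to nonstationary noise with tight marginals whose scores have bounded variance and are nearly local. The proofs rest on a local asymptotic mixed normality theorem that needs no mixing.

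**MSC2020 subject classifications:** Primary 62H30; secondary 62G35, 62M15.

**Keywords and phrases:** Bayes error, Fisher information, heavy-tailed data, high-dimensional classification, nearest shrunken centroids, score matching.

## 1. Introduction

The nearest shrunken centroids classifier (NSC, [24]) compares a new observation with regularized estimates of the class centroids. Ren and Mai [20] made it robust by using the Huber loss in both estimation and prediction. Their method, RNSC, converges to its population version under a fourth moment condition, whatever the dependence among the predictors.

However, that population rule is generally not the Bayes rule. Bayes consistency is proved in [20] only for independent normal noise. Under correlation RNSC can lose to linear discriminant analysis (LDA), which Ren and Mai regard as the cost of accommodating heavy tails. Two questions remain. How small can the error be when the noise is both heavy-tailed and dependent? Can that error be reached when the noise law is unknown?

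We answer both questions for two balanced classes with centroids $\mu\pm\theta$, when the entries of $\theta$ are small and have random signs. Suppose that the coordinates of the noise form a stationary ergodic sequence. Either its Fisher information is infinite, or that information has a spectral density $J(\omega)$. If $\theta\sim N(0,\alpha^2I/p)$ and $n\alpha^2/p\to\lambda\in(0,\infty)$, we prove that the smallest error of any classifier converges to

$$\bar\Phi\left(\alpha\left\{\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\lambda J(\omega)^2}{1+\lambda J(\omega)}\,d\omega\right\}^{1/2}\right),\tag{1}$$

where $\bar\Phi$ is the standard normal tail. The limit is zero when the information is infinite. The lower bound holds even for classifiers that know the noise law. Our score-based nearest shrunken centroids classifier (SNSC) attains (1) without knowing it.

For sparse $\theta$, with $q$ weak entries in random positions, SNSC attains the Bayes error once $q\log(ep/q)=o(n)$. Moreover, normal noise is the hardest among all ergodic noises with a given spectral density. In these regimes, therefore, robustness costs nothing asymptotically.

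The closest results on exact limiting errors assume much more about the noise. Dobriban and Wager [7] analyze regularized LDA for normal data with random centroids, and we borrow their random effects formulation. The optimal error is known for isotropic normal noise [16]. Normal scale mixtures are treated in [1], linear classifiers for linear factor models in [17], and a known signal in independent noise of known law in [6]. Optimality theory with dependent predictors includes [3, 4, 8], all for normal noise, while [12] treats independent noise. Some of these papers give rates or cover every signal direction, which we do not. To our knowledge, neither the optimal error nor an optimal classifier was known for general stationary noise.

Several ingredients are classical. Shepp [21] identified the role of Fisher information for translates of independent sequences, and [13] proves local asymptotic normality for ARMA models. We use Huber's variational definition of information [10], score matching [5, 11], and smoothing by normal noise as in [23]. For normal noise the score is the innovated transform of [8]. Learned nonlinear transforms have recently been proposed for weak signal detection [25, 26]. Our lower bound uses near equality in the van Trees inequality [9], together with the principle that an almost linear score forces normality [2, 22].

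Section 2 defines SNSC, Section 3 states the results, and Section 4 gives examples. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1. The robust nearest shrunken centroids method

We use the location model of [20] with two classes:

$$X=\mu+Y\theta+\varepsilon,\qquad Y\in\{-1,1\}.\tag{2}$$

The vector $\mu\in\mathbb R^p$ is arbitrary, and $\theta$ is independent of all noise vectors. The training data $\mathcal T$ consist of $n/2$ observations from each class. A new observation $X_*$ has a uniformly distributed label $Y_*$. All observations share the same $\theta$ and have independent copies of $\varepsilon$.

With unit scales and Huber loss $f_h$, the population RNSC rule is the sign of

$$\sum_j\{f_h(X_{*j}-\mu_j+\theta_j)-f_h(X_{*j}-\mu_j-\theta_j)\}.$$

To first order in $\theta$, this is $2\theta^T\psi(X_*-\mu)$ with $\psi_j(x)=f_h'(x_j)$.

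### 2.2. Our proposal of the score-based nearest shrunken centroids method

We keep this form, but we learn $\psi_j$ and allow it to involve a few other predictors. The tuning parameters are $(k,m,\Lambda,r_1,r_2,\tau)$.

Set aside $2\lceil\sqrt n\rceil$ observations for validation. Split the rest into $I_1,I_2,I_3$, with $|I_1|=|I_3|=2\lfloor n/(2m)\rfloor$. Each of the four parts is balanced between the classes. If $\tau>0$, add independent $N(0,\tau^2)$ noise to every entry of every observation, including $X_*$.

Fix a sequence $f_1,f_2,\ldots$ of smooth compactly supported functions, each defined on some $\mathbb R^l$. For every $l$, those defined on $\mathbb R^l$ should be uniformly dense in $C_0(\mathbb R^l)$. Let $\mathcal F_k$ consist of zero and all functions on $\mathbb R^p$ obtained by evaluating one of $f_1,\ldots,f_k$ at distinct coordinates.

*Step 1: learn the transform.* Compute the robust centroids

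$$\hat\mu_{y,j}=\arg\min_t\sum_{i\in I_1,\,Y_i=y}\sqrt{1+(X_{ij}-t)^2}.$$

Put $\hat\mu=(\hat\mu_1+\hat\mu_{-1})/2$ and $\hat\varepsilon_i=X_i-\hat\mu_{Y_i}$. Define

$$\hat\psi_j\in\arg\min_{f\in\mathcal F_k}\sum_{i\in I_1}\{f(\hat\varepsilon_i)^2-2\partial_jf(\hat\varepsilon_i)\},\qquad \hat\Gamma_{jl}=\frac1{|I_1|}\sum_{i\in I_1}\partial_l\hat\psi_j(\hat\varepsilon_i).\tag{3}$$

*Step 2: shrink the transformed centroid.* Let $B=I+\Lambda\hat\Gamma$. Obtain $\tilde B$ from $B$ by raising every singular value below one to one, and set

$$\bar\psi=\frac1{|I_2|}\sum_{i\in I_2}Y_i\hat\psi(X_i-\hat\mu),\qquad \hat\theta=\Lambda\tilde B^{-1}\bar\psi.\tag{4}$$

*Step 3: correct the weights.* With $\ell(t)=\log(1+e^{-2t})$, let $\hat w$ minimize

$$\sum_{i\in I_3}\ell\{Y_iw^T\hat\psi(X_i-\hat\mu)\}\quad\text{over}\quad\mathcal W=\{w:\|w-\hat\theta\|_1\le r_1,\ \|w-\hat\theta\|_2\le r_2\}.\tag{5}$$

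We classify $X_*$ by the sign of $\hat w^T\hat\psi(X_*-\hat\mu)$. Step 3 guards against strong dependence, which can turn a small error in $\hat\theta$ into a large error in the discriminant score.

For fixed $k$, Step 1 searches over polynomially many functions. Step 3 is convex.

### 2.3. Choice of tuning parameters

Let $k_n=\lceil\log n\rceil$. We take $k,m\in\{3,\ldots,k_n\}$ and $r_1\in\{1,\ldots,n,\infty\}$. The parameters $\Lambda,r_2,\tau$ range over the nonnegative fractions with numerator and denominator at most $k_n$. SNSC, denoted by $\hat\delta$, is the candidate with the smallest validation error.

## 3. Theoretical results

All limits are as $p\to\infty$. Write $R(\delta)=\Pr\{\delta(X_*)\ne Y_*\}$, where the probability includes $\theta$ and the training data. We use two benchmarks.

- $R_{bayes}$ is the smallest error when $\mu$, $\theta$ and the noise law are known.
- $R_{opt}$ is the smallest error of a classifier based on $\mathcal T$ that knows $\mu$, the noise law and the law of $\theta$.

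We begin without stationarity, under the following assumptions.

**(A1)** The noise has a density $g$ with weak derivatives $\partial_jg=-s_jg$. There is a constant $\bar J$ such that $\mathrm Es_j(\varepsilon)^2\le\bar J$ for all $p,j$.

**(A2)** $\sup_{p,j}\Pr(|\varepsilon_j|>t)\to0$ as $t\to\infty$.

**(A3)** For every $d>0$ there is a $k$ with the following property. For all $p,j$, some $k$-Lipschitz function $f$ of at most $k$ coordinates satisfies $|f|\le k$ and $\mathrm E\{s_j(\varepsilon)-f(\varepsilon)\}^2\le d^2$.

No moment of $\varepsilon$ is needed. The coordinates in (A3) are unknown, and dependence is not required to decay. Write $s=(s_1,\ldots,s_p)^T$ and $\mathbf J=\mathrm E\,s(\varepsilon)s(\varepsilon)^T$.

We say that $\theta$ has *random signs* if its signs are independent and uniform given its absolute values. A pair $(S,V)$ is *asymptotically mixed normal* if $V\ge0$ is tight and $\mathrm E(e^{itS}\mid V)=e^{-t^2V/2}+o_P(1)$ for every $t$. Our first result identifies the Bayes error.

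**Theorem 1.** *Assume (A1) and (A3). Let $\theta$ have random signs, with $\|\theta\|_2=O_P(1)$ and $\|\theta\|_\infty=o_P(1)$. Put $S=\theta^Ts(\varepsilon)$ and $V=\sum_j\theta_j^2s_j(\varepsilon)^2$.*

1. *The pair $(S,V)$ is asymptotically mixed normal, and for $y=\pm1$,*
$$\log\frac{g(\varepsilon-y\theta)}{g(\varepsilon)}=yS-\frac V2+o_P(1).\tag{6}$$
2. *$R_{bayes}=\mathrm E\bar\Phi(\sqrt V)+o(1)$.*

Next we show that SNSC attains this error for sparse signals.

**Theorem 2.** *Assume (A1)–(A3). Let $\theta$ have random signs and at most $q\le p$ nonzero entries. Suppose that $\|\theta\|_2\le C$ and $\|\theta\|_\infty\le b_p$, for constants $C$ and $b_p\to0$. If $q\log(ep/q)/n\to0$, then*

$$R(\hat\delta)-R_{bayes}\to0.$$

The support and the absolute values of $\theta$ may be deterministic. Since the excess error is nonnegative for each $\theta$, it then vanishes for all but a vanishing fraction of the sign patterns. The sample size condition is implied by $q\log p/n\to0$, which [20] uses for independent normal noise.

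When the signal is dense and $n$ is proportional to $p$, the appropriate benchmark is $R_{opt}$.

**Theorem 3.** *Assume (A1)–(A3). Let $\theta\sim N(0,\alpha^2I/p)$ for a fixed $\alpha>0$, and let $\lambda_p=n\alpha^2/p\to\lambda\in(0,\infty)$. Put*

$$\bar V=\frac{\alpha^2}p\,s(\varepsilon)^T\{I-(I+\lambda_p\mathbf J)^{-1}\}s(\varepsilon).\tag{7}$$

1. *$R_{opt}=\mathrm E\bar\Phi(\sqrt{\bar V})+o(1)$.*
2. *$R(\hat\delta)-R_{opt}\to0$.*

Now let $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_p)$ be a segment of a fixed, strictly stationary sequence $(\varepsilon_j)_{j\in\mathbb Z}$. Define its Fisher information by

$$J_0=\sup_f\mathrm E(2\partial_0f-f^2)\in[0,\infty].\tag{8}$$

The supremum is over bounded $C^1$ functions of finitely many coordinates with bounded gradient. Let $\nu$ be the uniform probability measure on $[-\pi,\pi]$. All spectral densities are taken with respect to $\nu$.

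**Proposition 1.** *Let the noise be stationary with $J_0<\infty$.*

1. *Assumptions (A1)–(A3) hold. Moreover, $s_j=\mathrm E(z_j\mid\varepsilon_1,\ldots,\varepsilon_p)$, where the $z_j$ are the shifts of a function $z_0$ of the noise sequence with $\mathrm Ez_0^2=J_0$.*
2. *The sequence $(z_j)$ has a spectral density $J(\omega)$, which we call the Fisher information spectrum.*
3. *If the noise has finite variance and spectral density $\varrho$, then $J\ge1/\varrho$ almost everywhere, with equality for normal noise.*

For ergodic noise, even the finiteness of $J_0$ can be dropped. This gives our main result.

**Theorem 4.** *Let the noise be any stationary ergodic sequence, and fix $\alpha>0$.*

1. *Let $a\in\mathbb R^p$ be deterministic with $q$ nonzero entries, $\|a\|_2\to\alpha$ and $\|a\|_\infty\to0$. Let $\theta$ be a uniformly random permutation of $a$ with random signs. If $q\log(ep/q)/n\to0$, then $R(\hat\delta)$ and $R_{bayes}$ both converge to $\bar\Phi(\alpha\sqrt{J_0})$.*
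2. *If $\theta\sim N(0,\alpha^2I/p)$ and $n\alpha^2/p\to\lambda\in(0,\infty)$, then $R(\hat\delta)$ and $R_{opt}$ both converge to (1).*

*Both limits are read as zero when $J_0=\infty$.*

We can now compare SNSC with methods designed for normal data. Both limits decrease as $J$ increases. By Proposition 1, the limiting error of SNSC is therefore at most the optimal error under normal noise with the same spectral density. Under that normal noise, SNSC is itself optimal.

## 4. Examples

*Independent noise.* If the coordinates have a common density with Fisher information $J_0$, then $J(\omega)\equiv J_0$. For standard normal noise, (1) reduces to the familiar limit $\bar\Phi\{\alpha^2/(\alpha^2+\lim p/n)^{1/2}\}$.

*Cauchy autoregression.* Let $\varepsilon_j=\phi\varepsilon_{j-1}+\zeta_j$, with $|\phi|<1$ and independent standard Cauchy innovations. Then $z_j=\chi(\zeta_j)-\phi\chi(\zeta_{j+1})$ with $\chi(t)=2t/(1+t^2)$, so

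$$J(\omega)=\tfrac12|1-\phi e^{i\omega}|^2.$$

Take $\phi=0.8$ and $\alpha=2$. Then $J_0=0.82$, and the limit in part 1 of Theorem 4 is about 3.5%. Independent noise with the same marginals has $J_0=0.02$ and a Bayes error of about 39%. SNSC captures this gain although the noise has neither a mean nor a covariance.

*Multivariate $t$ noise.* Let $\varepsilon_j=W^{-1/2}\zeta_j$, with independent standard normal $\zeta_j$ and an independent $W\sim\chi_v^2/v$. This sequence is stationary with $J_0=1$, but it is not ergodic. Here $\mathbf J=(1+o(1))I$ and $\|s\|_2^2/p\to W$. Theorem 3 gives the optimal error $\mathrm E\bar\Phi[\alpha\{\lambda W/(1+\lambda)\}^{1/2}]$.

*An exceptional direction.* Theorem 1 cannot hold for every sign pattern. Fix a unit vector $\theta$ with $\|\theta\|_\infty\to0$. Let the noise be standard normal on $\theta^\perp$, with an independent component along $\theta$ of any fixed law with finite variance and information. Then $\max_j\mathrm E(s_j-\varepsilon_j)^2\to0$, so (A1)–(A3) hold and $V\to1$. Yet the Bayes error is that of the univariate law along $\theta$.

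## 5. Discussion

For weak signals in random directions, the optimal error under stationary ergodic noise depends only on the Fisher information spectrum. It can be attained without a model for the tails or the dependence.

The results give no rate of convergence, and Theorem 4 is not claimed to be uniform over noise laws. The dictionary in Step 1 was chosen for generality, and we have not studied it numerically. We also do not cover individually strong predictors, more than two classes, or non-normal laws of $\theta$ when $n$ is proportional to $p$.

## Appendix A: Proof of theoretical results

In this part, $\varepsilon$ is a copy of the noise independent of $(\theta,\mathcal T)$. Functions written without an argument are evaluated at $\varepsilon$. The norms $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. By (A1), every bounded $C^1$ function with bounded gradient satisfies

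$$\mathrm E\,\partial_jf=\mathrm E\,fs_j.\tag{9}$$

Call $\psi=(\psi_1,\ldots,\psi_p)^T$ a *$(K,d)$-field*, where $d\le1$, if for every $j$:

- $\psi_j$ is smooth and depends on a set $N_j$ of at most $K$ coordinates;
- $\psi_j$ and its first and second partial derivatives are bounded by $K$;
- $\mathrm E(\psi_j-s_j)^2\le d^2$.

By (A3) and mollification, such fields exist for every $d$, with $K$ independent of $p$. Since $s_j^2\le2K^2+2(s_j-\psi_j)^2$, the variables $s_j^2$ and their weighted averages are uniformly integrable.

Constants $C$ do not depend on $K$, $d$ or $m$, whereas $C_K$ may. Terms $o(1)$ refer to $p\to\infty$ with these parameters fixed.

For a field $\psi$, let $\Gamma=(\mathrm E\partial_l\psi_j)_{jl}$. By (9), $\Gamma=\mathrm E\psi s^T$. Hence

$$\|\Gamma\|_F^2\le K^3p,\qquad\|\Gamma-\mathbf J\|_*\le\mathrm E\|\psi-s\|_2\|s\|_2\le Cpd.\tag{10}$$

### A.1. Necessary lemmas

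The first lemma is a standard contiguity argument [14].

**Lemma 1.** *Let $P_0,P_1,P_{-1}$ be sequences of probability measures, and let $L_y$ be the density of the part of $P_y$ that is absolutely continuous with respect to $P_0$. Suppose that, under $P_0$, $L_y=e^{yS-V/2}+o_P(1)$ for $y=\pm1$, with $(S,V)$ asymptotically mixed normal. Then:*

1. *$L_y$ is uniformly integrable under $P_0$, and $\mathrm E_0L_y\to1$.*
2. *The smallest average error in testing $P_1$ against $P_{-1}$ is $\mathrm E_0\bar\Phi(\sqrt V)+o(1)$.*
3. *Under $P_{\pm1}$, $\frac12\log(dP_1/dP_{-1})=S+o_P(1)$.*

*Proof.* Pass to a subsequence along which $(S,V)$ converges in law to $(\sqrt{V_\infty}Z,V_\infty)$, with $Z$ standard normal and independent of $V_\infty$. The limit of $L_y$ has mean one, while $\mathrm E_0L_y\le1$. This proves part 1.

The smallest error is therefore $\frac12\mathrm E_0\min(L_1,L_{-1})+o(1)$. Part 2 follows because $\frac12\mathrm Ee^{-\sqrt v|Z|-v/2}=\bar\Phi(\sqrt v)$. The expansion in part 3 holds under $P_0$, and part 1 transfers it to $P_{\pm1}$. □

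The next lemma takes the place of a mixing condition.

**Lemma 2.** *Let $\psi$ be a $(K,d)$-field. Let $\theta$ have random signs, with $\|\theta\|_2\le C$ and $\|\theta\|_\infty\le b$, where $0<b\le1$. Put $T=\theta^T\psi$, and define $S,V$ as in Theorem 1. Then $\mathrm E(T-S)^2\le Cd^2$, and*

$$\sup_{|t|\le1}\mathrm E|T(\varepsilon+t\theta)-S-tV|\le Cd+C_Kb.\tag{11}$$

*Proof.* Condition on the absolute values of $\theta$. Averaging over the signs gives $\mathrm E(T-S)^2=\sum_j\theta_j^2\mathrm E(\psi_j-s_j)^2\le Cd^2$.

Let $\theta^{(j)}$ be $\theta$ with its $j$th entry set to zero. Define

$$h_j=\psi_j(\varepsilon+t\theta^{(j)})-\psi_j(\varepsilon),\qquad M=\sum_j\theta_j^2\partial_j\psi_j.$$

The mean value theorem in coordinate $j$ gives

$$\Big|T(\varepsilon+t\theta)-T-tM-\sum_j\theta_jh_j\Big|\le C_Kb.$$

We have $|h_j|\le C_Kb$, and $h_j$ involves only the signs in $N_j\setminus\{j\}$. For $j\ne l$, it follows that $\mathrm E\theta_jh_j\theta_lh_l=0$ unless $j\in N_l$ and $l\in N_j$. Each $j$ has at most $K$ such partners, so $\mathrm E(\sum_j\theta_jh_j)^2\le C_Kb^2$.

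It remains to compare $M$ with $V$. Put $U=\sum_j\theta_j^2\psi_j^2$, so that $\mathrm E|U-V|\le Cd$. Let $W=M-U$ and $\varphi(w)=w/\sqrt{w^2+b^2}$. Apply (9) to $\psi_j\varphi(W)$, multiply by $\theta_j^2$, and sum over $j$:

$$\mathrm EW\varphi(W)=\sum_j\theta_j^2\,\mathrm E\psi_j(s_j-\psi_j)\varphi(W)-\sum_j\theta_j^2\,\mathrm E\psi_j\varphi'(W)\partial_jW.$$

The first sum is at most $Cd$ in absolute value. The second is at most $C_Kb$, because $\theta_j^2\le b^2$, $|\varphi'|\le1/b$ and $\sum_j|\partial_jW|\le C_K$. Finally, $w\varphi(w)\ge|w|-b$. Thus $\mathrm E|W|\le Cd+C_Kb$, which proves (11). □

Before studying Step 1, we fix a centering. Let $\chi(t)=t/\sqrt{1+t^2}$. By (A2), the roots $c_j$ of $\mathrm E\chi(\varepsilon_j-c_j)=0$ are uniformly bounded. Moving $c_j$ from $\varepsilon_j$ to $\mu_j$ changes neither the data nor the assumptions. We therefore assume that $\mathrm E\chi(\varepsilon_j)=0$.

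**Lemma 3.** *Assume (A1)–(A3) and $\log p=o(n)$. Fix $m$ and $d$, and take $\tau=0$. Put $\psi(x)=\hat\psi(x+\mu-\hat\mu)$. Then $(\psi,\hat\Gamma)$ is a function of the noise vectors in $I_1$. There are fixed $k,K$ such that, with probability tending to one, $\psi$ is a $(K,d)$-field and $\|\hat\Gamma-\Gamma\|_F\le d\sqrt p$.*

*Proof.* By translation equivariance, $\hat\mu_y-\mu-y\theta$ depends only on the noise in $I_1$. So do $\hat\mu-\mu$ and the residuals, which proves the first claim.

For fixed $t>0$, (A2) implies that $\mathrm E\chi(\varepsilon_j-t)<0<\mathrm E\chi(\varepsilon_j+t)$, with both sides uniformly bounded away from zero. Hoeffding's inequality and a union bound give $\|\hat\mu_y-\mu-y\theta\|_\infty=o_P(1)$.

Take the functions in (A3) with accuracy $d/6$, and multiply them by a smooth cutoff on a large fixed cube. By (A2), this changes them by at most $d/6$ in $L^2$. By the Arzelà–Ascoli theorem, finitely many $f_i$ approximate all the resulting functions uniformly within $d/6$. Hence some fixed $k$ satisfies

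$$\min_{f\in\mathcal F_k}\mathrm E(f-s_j)^2\le d^2/4\quad\text{for all }p,j.$$

The functions $f^2$ and $\partial_lf$, for $f\in\mathcal F_k$, are polynomially many in $p$. They are uniformly bounded and uniformly Lipschitz for $\|\cdot\|_\infty$. By Hoeffding's inequality, their averages over the residuals converge uniformly, in probability, to their expectations at $\varepsilon$.

By (9), $\mathrm E(f^2-2\partial_jf)=\mathrm E(f-s_j)^2-\mathrm Es_j^2$. Thus every $\hat\psi_j$, and hence every $\psi_j$, is within $d/2+o_P(1)$ of $s_j$ in $L^2$, uniformly in $j$. The matrix $\hat\Gamma-\Gamma$ has boundedly many nonzero entries per row, and they are uniformly $o_P(1)$. □

**Lemma 4.** *Let $u$ be independent of $\varepsilon$, with $\mathrm Euu^T\preceq CI/p$ and $\mathrm E\|u\|_2^2\le\eta$. Then $\mathrm E(u^Ts)^2\to0$ as $\eta\to0$, uniformly in $p$ and $u$.*

*Proof.* Put $A=\mathrm Euu^T$, so that $\|A\|_F^2\le C\eta/p$. By (10),

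$$\operatorname{tr}A\mathbf J\le\|A\|_F\|\Gamma\|_F+\frac Cp\|\mathbf J-\Gamma\|_*\le C_K\sqrt\eta+Cd.$$

Choose $d$ small, and then $\eta$ small. □

Now let $\theta\sim N(0,\alpha^2I/p)$. Consider a balanced subsample $I'$ of size $n'\ge n/4$, and define

$$\lambda'=\frac{n'\alpha^2}p,\qquad\Sigma=\frac{\alpha^2}p(I+\lambda'\mathbf J)^{-1},\qquad\rho=\frac p{\alpha^2}\theta-\sum_{i\in I'}Y_is(\varepsilon_i).\tag{12}$$

The vector $-\rho$ is the logarithmic gradient of the posterior density of $\theta$ given this subsample. Writing $\mathrm E'$ for posterior expectation, integration by parts gives

$$\mathrm E'\{\rho\,h(\theta)\}=\mathrm E'\nabla h(\theta)\tag{13}$$

for bounded $C^1$ functions $h$ with bounded gradient. In particular, $\mathrm E'\rho=0$. Also, $\mathrm E\rho\rho^T=\Sigma^{-1}$.

**Lemma 5.** *In the setting of Theorem 3, let $\psi$ be a deterministic $(K,d)$-field. Let $\hat\Gamma$ and $\Lambda\ge0$ be deterministic, with $\|\hat\Gamma-\Gamma\|_F\le d\sqrt p$ and $|\Lambda-\lambda'|\le d$. Define $\hat\theta$ by (4), using $\psi(X_i-\mu)$ for $i\in I'$. Then*

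$$\mathrm E\|\hat\theta-\mathrm E'\theta\|_2^2\le Cd+o(1),\qquad\mathrm E\|\theta-\mathrm E'\theta-\Sigma\rho\|_2^2\to0.\tag{14}$$

*Proof.* Put $\bar s=n'^{-1}\sum_{I'}Y_is(\varepsilon_i)$. Taylor's formula writes $Y_i\psi(\varepsilon_i+Y_i\theta)$ as $Y_i\psi(\varepsilon_i)+\nabla\psi(\varepsilon_i)\theta$ plus a remainder. The $j$th entry of the remainder is at most $C_K\sum_{l\in N_j}\theta_l^2$ in absolute value, so its mean squared norm is at most $C_K/p$.

Replacing the average Jacobian by $\hat\Gamma$ causes a mean squared error of at most $Cd^2+C_K/n'$. By balance, $n'^{-1}\sum_{I'}Y_i(\psi-s)(\varepsilon_i)$ has mean zero, so its mean squared norm is at most $pd^2/n'$. Since $\mathrm E\|\bar s\|_2^2\le C$, we obtain

$$\Lambda\bar\psi=(B-I)\theta+\lambda'\bar s+e_0,\qquad\mathrm E\|e_0\|_2^2\le Cd^2+o(1).$$

Let $B_0=I+\lambda'\mathbf J$. By (10), $\|B-B_0\|_*\le Cpd$. Mirsky's inequality [18] states that ordered singular values satisfy $\sum_i|\sigma_i(B)-\sigma_i(B_0)|\le\|B-B_0\|_*$. As $\sigma_i(B_0)\ge1$, it gives

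$$\|\tilde B-B\|_F^2\le\|\tilde B-B\|_*\le Cpd,\qquad\|\tilde B-B_0\|_*\le Cpd.$$

Put $\xi=\lambda'\bar s-\theta$. Then $\mathrm E\xi\xi^T=\alpha^2B_0/p$ and $\Sigma\rho=-B_0^{-1}\xi$. With $A=\tilde B^{-1}-B_0^{-1}$,

$$e:=\hat\theta-\theta+\Sigma\rho=\tilde B^{-1}(B-\tilde B)\theta+A\xi+\tilde B^{-1}e_0.$$

Both inverses have operator norm at most one, and $AB_0=\tilde B^{-1}(B_0-\tilde B)$. Therefore

$$\mathrm E\|A\xi\|_2^2=\frac{\alpha^2}p\operatorname{tr}AB_0A^T\le\frac{2\alpha^2}p\|B_0-\tilde B\|_*\le Cd.$$

It follows that $\mathrm E\|e\|_2^2\le Cd+o(1)$. Now $\hat\theta-\mathrm E'\theta=\mathrm E'e$, which proves the first claim. Also, $\theta-\mathrm E'\theta-\Sigma\rho=\mathrm E'e-e$. The left side does not involve the field, so we may let $d\to0$. □

### A.2. Proof of Theorem 1

By conditioning, we may assume that the absolute values of $\theta$ are deterministic, with $\|\theta\|_2\le C$ and $\|\theta\|_\infty\le b\to0$. Then $\mathrm ES^2=\mathrm EV\le C$. For any $(K,d)$-field,

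$$\max_j|\theta_js_j|\le Kb+\Big\{\sum_j\theta_j^2(s_j-\psi_j)^2\Big\}^{1/2}.$$

Since $d$ is arbitrary, the maximum is $o_P(1)$. Thus $\mathrm E(e^{itS}\mid\varepsilon)=\prod_j\cos(t\theta_js_j)=e^{-t^2V/2}+o_P(1)$, which proves mixed normality.

By symmetry, it suffices to prove (6) for $y=-1$. Put $G_t(x)=\int_0^tT(x+v\theta)\,dv$. Lemma 2 gives

$$\mathrm E\sup_{0\le t\le1}|G_t-tS-t^2V/2|\le Cd+o(1).\tag{15}$$

In particular, the event $\mathcal A=\{\sup_tG_t\le c\}$ has probability at least $1-C/c-o(1)$.

A weakly differentiable density is absolutely continuous along almost every line parallel to $\theta$. Differentiating $g(x+t\theta)e^{G_t(x)}$ in $t$ shows that, for almost every $x$,

$$g(x+\theta)e^{G_1(x)}-g(x)=\int_0^1(T-S)(x+t\theta)\,g(x+t\theta)\,e^{G_t(x)}\,dt.$$

Take absolute values and integrate over $\mathcal A$. Bound the exponential on the right by $e^c$, and then translate $x$. This yields

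$$\mathrm E\,1_{\mathcal A}\Big|e^{G_1}\frac{g(\varepsilon+\theta)}{g(\varepsilon)}-1\Big|\le e^c\,\mathrm E|T-S|\le Ce^cd.$$

Choose $c$ large and then $d$ small. Together with (15), this proves (6). Part 2 follows from Lemma 1, with $P_y$ the law of $(\theta,\varepsilon+y\theta)$ for $y\in\{0,\pm1\}$. □

### A.3. Proof of Theorems 2 and 3

We first compute $R_{opt}$, and then analyze SNSC in both settings.

*Proof of Theorem 3, part 1.* Use (12) with the whole training sample. Put $\bar\theta=\mathrm E(\theta\mid\mathcal T)$ and $u=\theta-\bar\theta-\Sigma\rho$. Each of the three terms of $u$ has second moment matrix at most $\alpha^2I/p$. Lemmas 4 and 5 therefore give $\mathrm E(u^Ts)^2\to0$.

Define

$$\bar S=\bar\theta^Ts,\qquad W=(\theta-\bar\theta)^Ts,\qquad V_0=\frac{\alpha^2}p\|s\|_2^2,\qquad\sigma^2=s^T\Sigma s.$$

Then $\bar V=V_0-\sigma^2$, and all these variables are tight. Let $\phi(t)=\mathrm E(e^{itW}\mid\mathcal T,\varepsilon)$. Since $W=s^T\Sigma\rho+u^Ts$, identity (13) gives

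$$|\phi'(t)+t\sigma^2\phi(t)|\le\kappa:=\mathrm E(|u^Ts|\mid\mathcal T,\varepsilon)=o_P(1).$$

Integrating this differential inequality, we find

$$|\phi(t)-e^{-t^2\sigma^2/2}|\le|t|\kappa\quad\text{for all }t.\tag{16}$$

Given $\varepsilon$, the variable $S=\bar S+W$ is exactly $N(0,V_0)$. Hence $e^{-t^2V_0/2}=\mathrm E\{e^{it\bar S}\phi(t)\mid\varepsilon\}$. By (16), $\mathrm E(e^{it\bar S}\mid\varepsilon)=e^{-t^2\bar V/2}+o_P(1)$. Thus $(\bar S,\bar V)$ is asymptotically mixed normal.

Next, $V-V_0=\sum_j(\theta_j^2-\alpha^2/p)s_j^2=o_P(1)$. Indeed, replacing $s$ by a $(K,d)$-field costs $Cd$ in $L^1$, and the resulting sum has second moment at most $C_K/p$. Theorem 1 now gives

$$L_y:=\frac{g(\varepsilon-y\theta)}{g(\varepsilon)}=e^{y\bar S+yW-V_0/2}+o_P(1).$$

By (16) and tightness, for every fixed $c$,

$$\mathrm E(L_y\wedge c\mid\mathcal T,\varepsilon)=\mathrm E_Z\big(e^{y\bar S+\sigma Z-V_0/2}\wedge c\big)+o_P(1),$$

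where $Z$ is standard normal. By Lemma 1, $L_y$ is uniformly integrable. Letting $c\to\infty$ therefore gives

$$\mathrm E(L_y\mid\mathcal T,\varepsilon)=e^{y\bar S-\bar V/2}+o_P(1).\tag{17}$$

Let $P_y$ be the law of $(\mathcal T,\varepsilon+y\theta)$. The left side of (17) is the likelihood ratio of $P_y$ to $P_0$, so Lemma 1 completes the proof. □

We turn to SNSC. There are polynomially many candidates. Applying Hoeffding's inequality to the validation sample, conditionally on $\theta$ and the other observations, gives

$$R(\hat\delta)\le\min_{\text{candidates }\delta}R(\delta)+C(\log n)^{1/2}n^{-1/4}.\tag{18}$$

It thus suffices to find, for each desired accuracy, one good candidate. We take $\tau=0$.

Both theorems imply $\log p=o(n)$. Given $m$ and $d$, choose $k$ by Lemma 3. On the exceptional event of that lemma, replace $(\psi,\hat\Gamma)$ by a deterministic $(K,d)$-field and its matrix $\Gamma$. This changes the error by $o(1)$. The pair $(\psi,\hat\Gamma)$ remains a function of $\mathcal T$. It is independent of $\theta$ and the observations in $I_2\cup I_3$, taken together.

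We define a $\sigma$-field $\mathcal I$ and a comparison vector $w_*$ as follows.

- For Theorem 2, $\mathcal I$ is generated by $(\mathcal T,\theta)$, and $w_*=\theta$.
- For Theorem 3, $\mathcal I$ is generated by $\mathcal T$, and $w_*$ is the posterior mean of $\theta$ given $I_2$ alone.

In both cases put $\bar\theta=\mathrm E(\theta\mid\mathcal I)$ and $F=w_*^T\psi(X_*-\mu)$. Let $F_*$ be half the log odds of $Y_*$ given $(\mathcal I,X_*)$. The rule $\operatorname{sign}F_*$ has error $R_*=R_{bayes}$ in the first case, and $R_*=R_{opt}$ in the second.

**Lemma 6.** *For every $\eta>0$ there are $m$ and $d_0$ such that, for every fixed $d\le d_0$,*

$$\limsup_p\mathrm E\{\ell(Y_*F)-\ell(Y_*F_*)\}\le\eta.$$

*Proof.* We first show that $F$ is close to $F_*$ in probability. Since $w_*$ is independent of $\psi$, we have $\mathrm E\{w_*^T(\psi-s)\}^2\le Cd^2$. This uses the random signs in the first case, and $\mathrm Ew_*w_*^T\preceq\alpha^2I/p$ in the second.

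In the first case $w_*=\bar\theta$. In the second, $\bar\theta-w_*$ has second moment matrix at most $\alpha^2I/p$. Let $\Sigma_2$ and $\Sigma$ be the matrices in (12) for $I_2$ and for the whole sample. By orthogonality and (14),

$$\mathrm E\|\bar\theta-w_*\|_2^2=\operatorname{tr}\Sigma_2-\operatorname{tr}\Sigma+o(1)\le C/m+o(1).$$

By Lemma 4, $\limsup_p\mathrm E(w_*^T\psi-\bar\theta^Ts)^2$ is therefore arbitrarily small for large $m$ and small $d$. Parts 1 and 3 of Lemma 1, applied to (6) or (17), transfer this from $\varepsilon$ to $X_*-\mu$. For each $\gamma>0$,

$$\limsup_p\Pr(|F-F_*|>\gamma)\to0\quad\text{as }m\to\infty,\ d\to0.\tag{19}$$

We next show that

$$\limsup_p\mathrm E(|F|-c)_+\le\beta(c)+Cd,\tag{20}$$

where $\beta(c)\to0$ as $c\to\infty$ and $\beta$ does not depend on $K,d,m$. In the first case this follows from (11), because $S$ and $V$ are uniformly integrable.

In the second case, put $T=w_*^T\psi$ and $M=w_*^T(\nabla\psi)\theta$. We have $\mathrm ET^2\le C$. Both $T(\varepsilon+y\theta)-T-yM$ and $\theta^T\nabla M$ are bounded in absolute value by

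$$C_K\|w_*\|_2\Big(\sum_j\sum_{l\in N_j}\theta_l^4\Big)^{1/2}.$$

This tends to zero in $L^2$, since $\mathrm E\|w_*\|_2^4\le\mathrm E\|\theta\|_2^4\le C$. It remains to control the tails of $M$.

For $c\ge1$, let $\varphi$ be odd, nondecreasing and $C^1$, equal to zero on $[0,c-1]$ and to one on $[c,\infty)$. Apply (9) to $T\varphi(M)$ in the direction $\theta$. This gives $\mathrm EM\varphi(M)=\mathrm ETS\varphi(M)+o(1)$, and hence

$$\mathrm E|M|1\{|M|>c\}\le C\big[\mathrm ES^21\{|M|>c-1\}\big]^{1/2}+o(1).$$

Taking $c=1$ shows that $\limsup_p\mathrm E|M|\le C$. Also, $S^2$ has the law of $V_0Z^2$, so it is uniformly integrable. Markov's inequality and the last display now give (20).

Finally, $\ell$ is 2-Lipschitz and $0\le\ell(t)\le2|t|+1$. Thus

$$\ell(Y_*F)-\ell(Y_*F_*)\le2\gamma+(2c+1)1\{|F-F_*|>\gamma\}+2(|F|-c)_+.$$

Choose $\gamma$ small and $c$ large, and then apply (19) and (20). □

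*Proof of Theorem 2 and of Theorem 3, part 2.* Let $\mathcal L(w)$ be the logistic risk of $w^T\psi(X_*-\mu)$ given $(\theta,\psi)$. Let $\hat{\mathcal L}(w)$ be its empirical version on $I_3$, and put

$$\Delta=\sup_{w\in\mathcal W}\big|(\hat{\mathcal L}-\mathcal L)(w)-(\hat{\mathcal L}-\mathcal L)(\hat\theta)\big|.$$

Set $w'=\hat w$ if $w_*\in\mathcal W$, and $w'=w_*$ otherwise. Then $w'$ is $\mathcal I$-measurable, and $\mathcal L(w')\le\mathcal L(w_*)+2\Delta$.

The excess logistic risk of $w'$ over $F_*$ is the expected Kullback–Leibler divergence between the true and fitted conditional laws of $Y_*$. The excess error is at most twice their expected total variation distance. Pinsker's inequality and Lemma 6 therefore show that the candidate $\delta$ satisfies

$$R(\delta)-R_*\le(2\eta+4\mathrm E\Delta)^{1/2}+\Pr(w_*\notin\mathcal W)+o(1).\tag{21}$$

Let $\zeta=|I_3|^{-1}\sum_{I_3}\epsilon_i\psi(X_i-\mu)$, where the $\epsilon_i$ are independent uniform signs. For our 2-Lipschitz loss, the symmetrization and contraction inequalities [15] give

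$$\mathrm E\Delta\le8\,\mathrm E\sup\{v^T\zeta:\|v\|_1\le r_1,\ \|v\|_2\le r_2\}.\tag{22}$$

For Theorem 2, take $\Lambda=0$, an integer $r_2$ that bounds $\|\theta\|_2$, and $r_1=\lceil r_2\sqrt q\rceil$. Then $\hat\theta=0$ and $w_*\in\mathcal W$. For any $t>0$, the supremum in (22) is at most

$$r_1t+r_2\Big\{\sum_j(|\zeta_j|-t)_+^2\Big\}^{1/2}.$$

By Hoeffding's inequality, $\mathrm E(|\zeta_j|-t)_+^2\le4K^2|I_3|^{-1}\exp\{-|I_3|t^2/(2K^2)\}$. Taking $t=K\{2\log(ep/q)/|I_3|\}^{1/2}$ yields

$$\mathrm E\Delta\le C_K\{q\log(ep/q)/n\}^{1/2}\to0.$$

As $\eta$ is arbitrary, (18) and (21) prove Theorem 2.

For Theorem 3, take $r_1=\infty$ and a positive rational $\Lambda$ within $d/2$ of $\lambda(1-2/m)$. Since $\mathrm E\psi_j(\varepsilon\pm\theta)^2\le C+o(1)$ uniformly in $j$, inequality (22) gives $\mathrm E\Delta\le Cr_2\sqrt m+o(1)$. Lemma 5, applied conditionally on $(\psi,\hat\Gamma)$, gives $\Pr(w_*\notin\mathcal W)\le Cd/r_2^2+o(1)$.

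Given $\eta$, choose $m$ by Lemma 6, then a small rational $r_2$, and finally a small $d$. The right side of (21) becomes arbitrarily small, and (18) completes the proof. □

### A.4. Proof of Proposition 1 and Theorem 4

*Proof of Proposition 1.* Rescaling $f$ in (8) shows that $f\mapsto\mathrm E\partial_0f$ has norm $\sqrt{J_0}$ on a dense subspace of $L^2$. By the Riesz theorem, there is a $z_0$ with $\mathrm E\partial_0f=\mathrm Efz_0$ and $\mathrm Ez_0^2=J_0$. Its shifts satisfy $\mathrm E\partial_jf=\mathrm Efz_j$.

A finite measure $G$ on $\mathbb R^p$ is absolutely continuous if $|\int\partial_jf\,dG|\le C\|f\|_\infty$ for all $j$ and all smooth bounded $f$ with bounded derivatives [19, Lemma 2.1.1]. Hence $(\varepsilon_1,\ldots,\varepsilon_p)$ has a density, and (A1) holds with the stated $s_j$. Stationarity gives (A2).

For $a,b\in\{0,1,\ldots,\infty\}$, put $h_{a,b}=\mathrm E(z_0\mid\varepsilon_l,\,-a\le l\le b)$. By martingale convergence and the nesting of these $\sigma$-fields, $(a,b)\mapsto h_{a,b}$ is continuous from a compact space into $L^2$. Consequently,

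$$\sup_{a,b}\mathrm E(h_{a,b}-h_{a\wedge k,b\wedge k})^2\to0\quad\text{as }k\to\infty.$$

For fixed $k$ there are finitely many functions $h_{a\wedge k,b\wedge k}$. Each can be approximated in $L^2$ by bounded Lipschitz functions of the same coordinates. Since $s_j$ is a shift of $h_{j-1,p-j}$, (A3) follows. The same argument gives

$$\frac1p\sum_{j=1}^p\mathrm E(s_j-z_j)^2\to0.\tag{23}$$

For part 2, choose $f$ as in (8) with $\mathrm E(f-z_0)^2\le d^2$. The covariances $\mathrm Efz_l=\mathrm E\partial_lf$ vanish for large $|l|$. Thus the cross-spectral measure of the shifts of $f$ with $(z_j)$ is absolutely continuous. By the Cauchy–Schwarz inequality, it is within $d\sqrt{J_0}$ of the spectral measure of $(z_j)$ in total variation. Letting $d\to0$ shows that the latter is also absolutely continuous.

For part 3, truncation gives $\mathrm Ez_0\varepsilon_l=1\{l=0\}$. The cross-spectral density of $(z_j)$ and $(\varepsilon_j)$ is therefore one, and positivity of their spectral matrix gives $J\varrho\ge1$. For normal noise with $1/\varrho$ integrable, normal integration by parts identifies $z_0$ with the linear filter of the centered noise whose transfer function is $1/\varrho$. Hence $J=1/\varrho$. □

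*Proof of Theorem 4.* Suppose first that $J_0<\infty$. Theorems 1–3 apply by Proposition 1, so it remains to find the limits of $V$ and $\bar V$. By (23) and the ergodic theorem, $\|s\|_2^2/p\to J_0$ in probability.

In part 1, $V=\|a\|_2^2\|s\|_2^2/p+o_P(1)$. Indeed, replacing $s$ by a $(K,d)$-field costs $Cd$ in $L^1$. After that replacement, the variance over the random permutation is at most $C_K\sum_ja_j^4\to0$. Thus $V\to\alpha^2J_0$, as required.

For part 2, let $T_p(f)$ denote the $p\times p$ Toeplitz matrix with symbol $f$. Put $b(\omega)=1+\lambda J(\omega)$ and $B_0=I+\lambda_p\mathbf J$. By (23), $\|B_0-T_p(b)\|_*=o(p)$. Both matrices dominate $I$, so their inverses also differ by $o(p)$ in nuclear norm. Parseval's identity gives

$$x^TT_p(b)^{-1}x=\sup_v\{2x^Tv-v^TT_p(b)v\}\le x^TT_p(1/b)x.$$

Therefore $\limsup_pp^{-1}\operatorname{tr}B_0^{-1}\le\int b^{-1}d\nu$.

Let $h$ be a Fejér mean of $1/b$, so that $0\le h\le1$. Put $H=T_p(h)$ and $A=B_0^{-1}-H$. Since $H$ is banded, $p^{-1}\operatorname{tr}HB_0H\to\int h^2b\,d\nu$. Expanding the product gives

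$$\limsup_p\frac1p\operatorname{tr}AB_0A\le\int(b^{-1}-2h+h^2b)\,d\nu=\int b\,(h-b^{-1})^2d\nu.$$

By dominated convergence, the right side tends to zero as the degree of $h$ grows. Moreover, $\lambda_p\mathbf J\preceq B_0$, so

$$\frac1p\mathrm E|s^TAs|\le\Big(\frac{\bar J}{\lambda_pp}\operatorname{tr}AB_0A\Big)^{1/2}.$$

For fixed $h$, (23) and the ergodic theorem give $s^THs/p\to\int hJ\,d\nu$. Letting the degree grow, we conclude that $s^TB_0^{-1}s/p\to\int(J/b)\,d\nu$ in probability. Hence

$$\bar V\to\alpha^2\int\Big(J-\frac J{1+\lambda J}\Big)d\nu=\alpha^2\int\frac{\lambda J^2}{1+\lambda J}\,d\nu,$$

which proves (1).

Now suppose that $J_0=\infty$. Fix a rational $\tau>0$, and let $(Z_j)$ be independent standard normal variables, independent of the noise. The sequence $(\varepsilon_j+\tau Z_j)$ is stationary. It is ergodic because the product of an ergodic system with a mixing one is ergodic. Normal integration by parts shows that its information $J_0(\tau)$ is at most $\tau^{-2}$. For each $f$, the expectation in (8) is continuous as $\tau\to0$, so $J_0(\tau)\to\infty$.

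The candidates with parameter $\tau$ are exactly the unsmoothed candidates for this new noise, and the proofs above apply to them. Since $\lambda J^2/(1+\lambda J)\ge J-1/\lambda$, inequality (18) gives

$$\limsup_pR(\hat\delta)\le\bar\Phi\big[\alpha\{J_0(\tau)-1/\lambda\}_+^{1/2}\big],$$

with $1/\lambda$ replaced by zero in part 1. Letting $\tau\to0$ shows that $R(\hat\delta)\to0$. Both benchmarks are at most $R(\hat\delta)$, so they also tend to zero. □
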